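# On the sharpness of the mean value theorem for semidifferentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Castellani and Pappalardo obtained a mean value inequality for lower $G$-semidifferentiable functions when the class $G$ has a boundedness property (B) and a directional property (D). We show that in $\mathbb R^n$, $n\ge2$, losing (D) in a single direction can destroy the inequality on a large set of segments. We exhibit a class with (B), containing all sublinear functions, in which (D) fails only at the steepest descent direction of each nonzero linear function. For this class, the proportion of ordered pairs of points of the unit ball that violate the inequality can be arbitrarily close to $1/2$. For classes that have (B) and contain the linear functions, it never exceeds $1/2$. The examples can be taken smooth outside a compact set of Hausdorff dimension $n-1$. For our class, their discontinuity set cannot have $\sigma$-finite $(n-1)$-dimensional measure.

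**Keywords** Semidifferentiable functions · Mean value theorem · Dini derivative · Venetian blind construction

## 1 Introduction

Giannessi [1] proposed to approximate a function by the best element of a prescribed class $G$ of positively homogeneous functions. Yen [2] described the resulting semiderivatives for the basic classes; see also his note [3] on the mean value theorem, which we have not been able to consult. Castellani and Pappalardo [4] showed that, under two properties (B) and (D) of $G$, every lower $G$-semidifferentiable function satisfies a mean value inequality on every segment. Their mean value point lies on the segment, as in Diewert's theorem for Dini derivatives [5] (see also [6, Lemma 6]). Approximate theorems such as Zagrodny's [7] only provide points near it.

Property (D) says that each element of $G$ can be raised slightly along each ray. Suppose that one ray is exempted for each element. Then at every point the semiderivative still equals the lower Dini derivative in all directions but one, so one would expect the inequality to survive on almost every segment. We prove that it can fail for almost half of all ordered pairs of endpoints (Theorems 2 and 3). Among classes that have (B) and contain the linear functions, this is as bad as having no directional property at all. For such classes, with one ray exempted, the expectation is correct when the discontinuity set has $\sigma$-finite $\mathcal H^{n-1}$ measure (Theorem 4), and our examples show that this threshold is sharp.

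The construction belongs to the tradition of Nikodym [8] and Davies [9]. We borrow the iterated zigzag, or Venetian blind, in the form used by Chang and Csörnyei [10]; see [11] for higher dimensions. The additional feature needed here is consistency. Each retained line is cut at one point, and the part of a line before its cut never meets the part of another line after its cut. This lets a single function jump along all these lines, at a different point for each.

We now fix the notation. Throughout, $n\ge2$, $\mathcal G$ is the set of positively homogeneous functions $\mathbb R^n\to\mathbb R$, and $\mathrm{Lin}$ is the set of linear ones.

**Definition 1** Let $G\subseteq\mathcal G$ and $f:\mathbb R^n\to\mathbb R$. An element $g\in G$ is a *lower $G$-approximation* of $f$ at $x$ if
$$\liminf_{v\to0}\frac{f(x+v)-f(x)-g(v)}{\|v\|}\ge0. \tag{1}$$
If there is a pointwise greatest one, it is the *lower $G$-semiderivative* $\underline D_Gf(x,\cdot)$. We call $f$ *lower $G$-semidifferentiable* if this happens at every $x$. A pair $(a,b)$ with $a\neq b$ is then a *mean value pair* if
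$$f(b)-f(a)\le\underline D_Gf(x,b-a)\quad\text{for some }x\in[a,b).$$

Let $U$ be the closed unit ball, and give $U\times U$ the uniform probability. We denote by $\rho_G(f)$ the outer probability of the set of pairs that are not mean value pairs.

For $v\ne0$, put $\chi_v(tv)=t$ for $t>0$ and $\chi_v=0$ elsewhere. The properties of [4] read as follows.

*Property (B)* Each $g\in G$ is bounded below near $0$.

*Property (N)* If $g\in G$, then $g+k\|\cdot\|\in G$ for all small $k>0$.

*Property (D) at $(g,v)$* We have $g+k\chi_v\in G$ for all small $k>0$.

Property (D) itself requires this for all $g\in G$ and $v\ne0$. We write $D_-f(x,v)=\liminf_{t\downarrow0}(f(x+tv)-f(x))/t$ for the lower Dini derivative.

**Lemma 1** *Every lower $G$-approximation of $f$ at $x$ is at most $D_-f(x,\cdot)$. Suppose that $g=\underline D_Gf(x,\cdot)$ exists. If (D) holds at $(g,v)$, then $g(v)=D_-f(x,v)$. If (B) holds, then $f(y)\ge f(x)-C\|y-x\|$ for some $C$ and all $y$ near $x$.*

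*Proof* The first and last assertions follow from (1) and homogeneity. If $g(v)<D_-f(x,v)$, then $g+k\chi_v$ satisfies (1) for small $k>0$. Under (D) at $(g,v)$, this contradicts the maximality of $g$. □

Under (B) and (D), therefore, a lower $G$-semidifferentiable $f$ is lower semicontinuous and $\underline D_Gf=D_-f$. Diewert's theorem then shows that every pair is a mean value pair, which is Theorem 2 of [4].

**Example 1** The elements of $\mathcal G$ that have a linear minorant form a class satisfying (B), (N) and (D). Let $G_*$ be obtained from it by deleting the functions
$$\langle p,\cdot\rangle+k\chi_{-p},\qquad p\ne0,\ k>0. \tag{2}$$
These functions are discontinuous, so $G_*$ contains every sublinear function. It satisfies (B). It also satisfies (N), because $g+k\|\cdot\|$ has several linear minorants while each function (2) has only one.

Suppose that $g\in G_*$, $k'>0$, and $g+k'\chi_v$ has the form (2). Then $g=\langle p,\cdot\rangle$ off two rays, so its linear minorant is $\langle p,\cdot\rangle$. This forces $v$ to be a positive multiple of $-p$, and then $g=\langle p,\cdot\rangle$ because $g\in G_*$. Hence *(D) fails in $G_*$ only when $g$ is a nonzero linear function and $v$ is its direction of steepest descent.*

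## 2 A counterexample

An oriented line is a pair $\ell=(v,z)$ with $\|v\|=1$ and $z\perp v$. We write $v_\ell=v$ and $\ell(t)=z+tv$. The space of oriented lines carries the Radon measure $d\mu=dz\,dv$. The substitution $a=\ell(s)$, $b=\ell(s+r)$, $r>0$, gives $da\,db=r^{n-1}\,dr\,ds\,d\mu(\ell)$. So the line through a random pair in $U\times U$, with either orientation, has a law of bounded density with respect to $\mu$.

A *cut* $A=(L,\tau)$ consists of a compact set $L$ of oriented lines and a continuous function $\tau:L\to\mathbb R$. It determines the closed sets
$$S^-(A)=\{\ell(t):\ell\in L,\ t\le\tau(\ell)\},\qquad S^+(A)=\{\ell(t):\ell\in L,\ t\ge\tau(\ell)\},$$
their union $S(A)$, and the compact set $K(A)=\{\ell(\tau(\ell)):\ell\in L\}$. Two cuts are *compatible* if
$$S^-(A)\cap S^+(A')=S^+(A)\cap S^-(A')=\emptyset.$$
In that case they share no line, and both $\operatorname{dist}(K(A),S(A'))$ and $\operatorname{dist}(K(A'),S(A))$ are positive.

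Compatibility is stable in the following sense. Let $\delta$ be smaller than these two distances. A point of $S(A)\cap S(A')$ is then farther than $\delta$ from $K(A)\cup K(A')$. Hence the cuts remain compatible if we restrict them to compact subsets and change their functions $\tau$ continuously by at most $\delta$.

A cut is *flat with normal $\nu$* if $\langle\nu,v_\ell\rangle>0$ on $L$ and some affine function with gradient $\nu$ vanishes on $K(A)$. A *$\delta$-refinement* of $(L,\tau)$ is a finite family of pairwise compatible flat cuts $(L_i,\tau_i)$ with $L_i\subseteq L$ and $|\tau_i-\tau|\le\delta$ on $L_i$. Its *loss* is $\mu(L\setminus\bigcup L_i)$. By stability, if $\delta'$ is small enough, replacing each member of a $\delta/2$-refinement by a $\delta'$-refinement of it produces a $\delta$-refinement. The losses add.

Our first aim is to change the normal of a flat cut at negligible loss. Fix $\lambda\ne0$. A Borel function $\varphi$ from the unit sphere to $[0,1]$ is a *loss bound for $\nu$* if the following holds. For all $\delta,\varepsilon>0$, every flat cut $(L,\tau)$ with normal $\nu$ has a $\delta$-refinement whose members have normal $\lambda$ or $-\lambda$, and whose loss is at most
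$$\int_L\varphi(v_\ell)\,d\mu+\varepsilon.$$
The constant $1$ is always a loss bound, by the empty family. The constant $0$ is a loss bound for $\pm\lambda$. Positive multiples of $\nu$ have the same loss bounds as $\nu$.

**Lemma 2** *Let $\nu_1,\nu_2$ be linearly independent, with loss bounds $\varphi_1,\varphi_2$, and put $\alpha_i=\langle\nu_i,v\rangle$. Then*
$$\varphi(v)=\begin{cases}\dfrac{\alpha_1\varphi_1(v)+\alpha_2\varphi_2(v)}{\alpha_1+\alpha_2}&\text{if }\alpha_1,\alpha_2>0,\\[2mm] 1&\text{otherwise}\end{cases}$$
*is a loss bound for $\nu_1+\nu_2$.*

*Proof* Let $A=(L,\tau)$ be flat with normal $\nu_1+\nu_2$. The value $\varphi=1$ pays for discarding the lines with some $\alpha_i\le0$. Passing to a compact subset of the rest, at arbitrarily small loss, we may assume $\alpha_1,\alpha_2>0$ on $L$.

Choose affine functions $F_i$ with gradients $\nu_i$ such that $F_1+F_2=0$ on $K(A)$. For $\eta>0$, the function
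$$\Phi=\lfloor F_1/\eta\rfloor+\lfloor F_2/\eta\rfloor$$
is nondecreasing along each $\ell\in L$. Let $r(\ell)$ be the fractional part of $F_1(\ell(\tau(\ell)))/\eta$. We say that $\ell$ has *type 1* if $r(\ell)>\alpha_2/(\alpha_1+\alpha_2)$, and *type 2* if $0<r(\ell)<\alpha_2/(\alpha_1+\alpha_2)$.

For fixed $v$, the quantity $F_1(\ell(\tau(\ell)))$ is an affine function of $z\in v^\perp$. Its gradient $(\alpha_2\nu_1-\alpha_1\nu_2)/(\alpha_1+\alpha_2)$ is a nonzero vector of $v^\perp$. Hence almost every line has a type. Let $T_i$ be the set of lines of type $i$. Averaging a rapidly oscillating periodic function in $z$, and using dominated convergence in $v$, we obtain
$$\lim_{\eta\to0}\int_{T_i}\varphi_i\,d\mu=\int_L\frac{\alpha_i\varphi_i}{\alpha_1+\alpha_2}\,d\mu. \tag{3}$$

Let $\ell$ have type $i$. Then $\Phi(\ell(\tau(\ell)))=-1$, and $\Phi\circ\ell$ first becomes nonnegative at
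$$\tau'(\ell)=\tau(\ell)+\eta\min\Big\{\frac{1-r(\ell)}{\alpha_1},\frac{r(\ell)}{\alpha_2}\Big\}.$$
At $x=\ell(\tau'(\ell))$ we have $F_i(x)=k\eta$ for an integer $k$, while $F_{3-i}(x)\notin\eta\mathbb Z$. Give $\ell$ the label $(i,k)$. Near $x$, the function $\Phi$ equals $0$ where $F_i\ge k\eta$ and $-1$ elsewhere. So every line $\ell'\in T_1\cup T_2$ through $x$ satisfies $\ell'(\tau'(\ell'))=x$ and has the same label.

Only finitely many labels occur. For each, choose a compact set of lines with that label, losing arbitrarily little measure in total. With $\tau'$, this gives flat cuts $A_{i,k}$ with normal $\nu_i$. They are pairwise compatible. Indeed, if $x\in S^-(A_{i,k})\cap S^+(A_{i',k'})$, then $\Phi(x)\ge0$, so $x\in K(A_{i,k})$, and the labels agree by the previous paragraph.

For small $\eta$ these cuts form a $\delta/2$-refinement of $A$. Refine each $A_{i,k}$ finely enough, using the loss bound $\varphi_i$. By (3), the total loss exceeds $\int_L\varphi\,d\mu$ by as little as we wish. □

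**Lemma 3** *For all $\lambda\ne0$ and $\delta,\varepsilon>0$, every flat cut has a $\delta$-refinement of loss less than $\varepsilon$ whose members have normal $\lambda$ or $-\lambda$.*

*Proof* Let $(L,\tau)$ have normal $\nu$. We may assume that $\nu$ and $\lambda$ are independent. On the hemisphere $\langle\nu,v\rangle>0$ put
$$s=\frac{\langle\lambda,v\rangle}{\langle\nu,v\rangle},\qquad s^\pm=\max\{\pm s,0\}.$$
Choose $M>\max_L|s|$ and a positive integer $m$, and let $\theta=M/m$.

Let $\varphi$ be any loss bound for $\nu$. Start with $\varphi_0=0$ for $\lambda$. Applying Lemma 2 to $\lambda+(k-1)\theta\nu$ and $\theta\nu$ gives successive loss bounds $\varphi_k$ for $\lambda+k\theta\nu$. We claim that, on the hemisphere,
$$(s+k\theta)\varphi_k\le\theta+(k\theta-s^-)\varphi\qquad\text{wherever }s+k\theta>0. \tag{4}$$
This is clear for $k=0$. Where $s+(k-1)\theta>0$, the left side equals $(s+(k-1)\theta)\varphi_{k-1}+\theta\varphi$, and induction applies. Where $s+(k-1)\theta\le0<s+k\theta$, the left side is at most $\theta$ and $k\theta-s^->0$. This proves (4).

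Taking $k=m$, and repeating the argument with $-\lambda$, we get loss bounds $\varphi_m$ for $\lambda+M\nu$ and $\varphi'_m$ for $-\lambda+M\nu$. Where $|s|<M$, they satisfy
$$(M+s)\varphi_m\le\theta+(M-s^-)\varphi,\qquad(M-s)\varphi'_m\le\theta+(M-s^+)\varphi.$$
The two normals are independent and their sum is $2M\nu$. So Lemma 2 gives a new loss bound for $\nu$ which, where $|s|<M$, is at most
$$\frac1m+\Big(1-\frac{|s|}{2M}\Big)\varphi.$$
Starting from $\varphi=1$ and iterating $q$ times, we obtain a loss bound that is at most $q/m+(1-|s|/(2M))^q$ on $L$. Since $s\ne0$ almost everywhere, its integral over $L$ is arbitrarily small if we take first $q$ and then $m$ large. □

Applying Lemma 3 with a dense sequence of normals separates any two lines of different directions.

**Theorem 1** *Let $F$ be affine with unit gradient, let $L_0$ be a compact set of oriented lines along which $F$ strictly increases, and let $\delta,\varepsilon>0$. Let $\psi$ be a Hausdorff gauge with $\psi(r)=o(r^{n-1})$ as $r\to0$. There are a compact set $L\subseteq L_0$ with $\mu(L_0\setminus L)<\varepsilon$, a continuous injection $\pi:L\to\mathbb R^n$, and a function $w:\mathbb R^n\to[0,1]$ of class $C^\infty$ outside $K=\pi(L)$, such that:*

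1. *$w=0$ on $\{F\le-\delta\}$ and $w=1$ on $\{F\ge\delta\}$;*
2. *for $\ell\in L$, the point $\pi(\ell)$ lies on $\ell$, within $\delta$ of the point where $\ell$ meets $\{F=0\}$;*
3. *$w(\pi(\ell)+tv_\ell)$ equals $0$ for $t\le0$ and $1$ for $t>0$;*
4. *for each unit vector $y\ne v_\ell$, we have $w(\pi(\ell)+ty)=0$ along a sequence $t\downarrow0$;*
5. *$\mathcal H^\psi(K)=0$, and the projection of $K$ on each coordinate axis has length zero.*

*Proof* Take a dense sequence $(\lambda_j)_{j\ge1}$ in the unit sphere that contains the coordinate vectors and repeats each of its terms infinitely often. Let $\mathcal A_0$ consist of the flat cut $(L_0,\tau_0)$ defined by $\{F=0\}$, and put $\delta_0=\delta/4$.

Given $\mathcal A_{j-1}$ and $\delta_{j-1}$, use Lemma 3 to replace each member by a $\delta_{j-1}/2$-refinement with normals $\pm\lambda_j$, at total loss less than $2^{-j}\varepsilon$. Call the new family $\mathcal A_j$. Together its members form a cut $(L_j,\tau_j)$, whose set of cut points we denote by $K_j$. Choose $r_j\in(0,\delta_{j-1})$ such that
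$$\operatorname{dist}(K(A),S(A'))>2r_j\qquad\text{for distinct }A,A'\in\mathcal A_j. \tag{5}$$
Then choose $0<\delta_j<r_j/(2j)$. By (5) and stability, the members of the next family are again pairwise compatible.

We impose one more condition on $\delta_j$. The set $K_j$ is bounded and lies in finitely many hyperplanes orthogonal to $\lambda_j$. Hence its closed $\delta_j$-neighborhood is covered by $C_j\delta_j^{1-n}$ sets of diameter $\delta_j$, and its image under $\langle\lambda_j,\cdot\rangle$ has length at most $C_j\delta_j$. Here $C_j$ does not depend on $\delta_j$. We require
$$C_j\delta_j^{1-n}\psi(\delta_j)<1/j,\qquad C_j\delta_j<1/j. \tag{6}$$

Let $L=\bigcap L_j$, so that $\mu(L_0\setminus L)<\varepsilon$. Since $\delta_{j+1}<\delta_j/2$, we have
$$|\tau_k-\tau_j|\le\delta_j\quad\text{on }L_k,\qquad k\ge j. \tag{7}$$
Thus $\tau_j$ converges uniformly on $L$ to a continuous $\tau$ with $|\tau-\tau_j|\le\delta_j$. Put $\pi(\ell)=\ell(\tau(\ell))$. Assertion 2 holds, and (6) gives assertion 5.

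Write $S^\pm$ for the sets of the cut $(L,\tau)$. If two distinct lines $\ell,\ell'\in L$ meet, their directions differ. Then $\langle\lambda_j,v_\ell\rangle>0>\langle\lambda_j,v_{\ell'}\rangle$ for some $j$, so they belong to different members of $\mathcal A_j$. By (5) and stability, the closed half-line of $\ell$ before $\pi(\ell)$ misses the closed half-line of $\ell'$ after $\pi(\ell')$. Consequently $\pi$ is injective and $S^-\cap S^+=K$.

To obtain assertion 4 we enlarge $S^-$. For $A\in\mathcal A_j$, let $F_A$ be the affine function with unit gradient that defines $A$ and increases along its lines. Put
$$Z_j=\bigcup_{A\in\mathcal A_j}\{x:\operatorname{dist}(x,K(A))\le2r_j,\ F_A(x)\le-r_j/j\},\qquad Z=S^-\cup\bigcup_{j\ge1}Z_j.$$
Each $Z_j$ is compact and misses $S^+$. Indeed, suppose that $x=\ell(t)$, with $\ell\in L$ and $t\ge\tau(\ell)$, is within $2r_j$ of $K(A)$. Then $\ell$ belongs to $A$ by (5), and $F_A(x)\ge-\delta_j>-r_j/j$.

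The set $Z$ is closed. To see this, let $x_i\in Z_{j_i}$ converge to $x$, with $j_i\to\infty$. Choose $\ell_i\in L_{j_i}$ with $\|x_i-\ell_i(\tau_{j_i}(\ell_i))\|\le2r_{j_i}$. Along a subsequence, $\ell_i\to\ell\in L$. By (7) and the continuity of $\tau_j$, we get $\|x-\ell(\tau_j(\ell))\|\le\delta_j$ for every $j$. So $x=\pi(\ell)\in Z$.

We have $F\le3\delta_0$ on $Z$ and $F\ge-\delta_0$ on $S^+$. Therefore the closed sets
$$Z\cup\{F\le-\delta\}\qquad\text{and}\qquad S^+\cup\{F\ge\delta\}$$
meet exactly in $K$. The smooth Urysohn lemma on $\mathbb R^n\setminus K$ gives a function $w$ with values in $[0,1]$, equal to $0$ on the first set and to $1$ on the second. Extend it by $w=0$ on $K$. Assertions 1 and 3 follow.

Finally, let $\ell\in L$ and let $y\ne v_\ell$ be a unit vector. Some term $\lambda$ of our sequence satisfies $\langle\lambda,v_\ell\rangle>0>\langle\lambda,y\rangle$. Whenever $\lambda_j=\lambda$, the member $A\in\mathcal A_j$ containing $\ell$ has normal $\lambda$. The point $\pi(\ell)+r_jy$ is within $2r_j$ of $K(A)$, and
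$$F_A(\pi(\ell)+r_jy)\le\delta_j+r_j\langle\lambda,y\rangle\le-r_j/j$$
for all large such $j$. So this point lies in $Z_j$, which proves assertion 4. □

It remains to make each jump direction a direction of steepest descent. The next lemma uses the iteration familiar from Alberti's theorem on gradients [12].

**Lemma 4** *Let $K$ be a compact set whose projections on the coordinate axes have length zero, let $\Omega\supseteq K$ be open, and let $q:K\to\mathbb R^n$ be continuous. There is $u\in C^1(\mathbb R^n)$, compactly supported in $\Omega$ and $C^\infty$ outside $K$, with $\nabla u=q$ on $K$.*

*Proof* Let $\|q\|\le m$ on $K$, with $m>0$. Choose a smooth field $Q$, compactly supported in any prescribed neighborhood of $K$, with $\|Q\|\le2m$ everywhere and $\|Q-q\|\le m/4$ on $K$. There are smooth functions $\beta_i:\mathbb R\to\mathbb R$ of arbitrarily small supremum norm, with $0\le\beta_i'\le1$ and with $\beta_i'=1$ on the $i$-th projection of $K$. If their norms are small enough, $u_1(x)=\sum_iQ_i(x)\beta_i(x_i)$ satisfies
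$$|u_1|\le m,\qquad\|\nabla u_1\|\le3m,\qquad\|\nabla u_1-q\|\le m/2\ \text{ on }K.$$
Repeat with $q-\nabla u_1$ and $m/2$, and continue, with supports in $\Omega$ shrinking to $K$. The series $\sum u_j$ converges in $C^1$ and is locally finite outside $K$. □

**Theorem 2** *Let $n\ge2$, let $h:U\to\mathbb R$ be continuous, let $\varepsilon>0$, and let $\psi$ be a Hausdorff gauge with $\psi(r)=o(r^{n-1})$. There are a bounded function $f:\mathbb R^n\to\mathbb R$ and a vector field $p$ such that:*

1. *$|f-h|<\varepsilon$ on $U$, and $f$ is $C^\infty$ outside a compact set $K$ with $\mathcal H^\psi(K)=0$;*
2. *whenever $\mathrm{Lin}\subseteq G\subseteq G_*$, the function $f$ is lower $G$-semidifferentiable and $\underline D_Gf(x,v)=\langle p(x),v\rangle$ for all $x$ and $v$;*
3. *$D_-f(x,v)=\langle p(x),v\rangle$ unless $x\in K$ and $v$ is a positive multiple of $-p(x)$;*
4. *for a set of pairs $(a,b)\in U\times U$ of probability greater than $1-\varepsilon$, we have $\|p\|<\varepsilon$ on the whole line through $a$ and $b$.*

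*Proof* By the density of trigonometric polynomials, $h$ is within $\varepsilon/4$ of a sum $\sum_{m=1}^Mh_m(\langle\xi_m,x\rangle)$, where the $h_m$ are continuous and the $\xi_m$ are pairwise nonparallel unit vectors. Approximate each $h_m$ on $[-1,1]$ within $\varepsilon/(4M)$ by a step function whose jumps are at most $\varepsilon/(4M)$ in size.

This gives a constant $c_0$, positive constants $c_1,\dots,c_N$, and affine functions $F_1,\dots,F_N$ with unit gradients and distinct zero hyperplanes $H_i$. They have the following property for all small $\delta$. If each $w_i:\mathbb R^n\to[0,1]$ equals $0$ on $\{F_i\le-\delta\}$ and $1$ on $\{F_i\ge\delta\}$, then
$$\Big|h-c_0-\sum_ic_iw_i\Big|\le\frac{3\varepsilon}4\quad\text{on }U. \tag{8}$$
Indeed, for each $m$, a point lies in at most one of the slabs $\{|F_i|<\delta\}$ orthogonal to $\xi_m$.

For almost every $(a,b)$, the line through $a$ and $b$ crosses $H_i$ at a point lying on no other $H_k$. Let $\ell_i(a,b)$ be this line, oriented so that $F_i$ increases. Choose a compact set $L_0^i$ of such lines that contains $\ell_i(a,b)$ with probability greater than $1-\varepsilon/(2N)$. Take $\delta$ so small that (8) holds and, for each $i$, the points where the lines of $L_0^i$ cross $H_i$ are farther than $3\delta$ from every other $H_k$.

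Apply Theorem 1 to $F_i$ and $L_0^i$, obtaining $L^i,\pi_i,K_i,w_i$. With sufficiently small loss, $\ell_i(a,b)\in L^i$ with probability greater than $1-\varepsilon/N$. By the choice of $\delta$, the sets $K_i$ are disjoint, and $w_k$ is locally constant near $K_i$ for $k\ne i$.

On $K=\bigcup K_i$, the formula $q(\pi_i(\ell))=-v_\ell$ defines a continuous field, because each $\pi_i$ is a homeomorphism onto $K_i$. Take $u$ from Lemma 4. Choose $\kappa>0$ with $\kappa|u|<\varepsilon/4$ and $\kappa\|\nabla u\|<\varepsilon$ everywhere, and set
$$f=c_0+\sum_ic_iw_i+\kappa u,\qquad p=\begin{cases}\nabla f&\text{outside }K,\\ \kappa\nabla u&\text{on }K.\end{cases}$$
Assertion 1 follows from (8).

Outside $K$ the function $f$ is differentiable. At $x=\pi_i(\ell)$ we have $p(x)=-\kappa v_\ell$, and near $x$ the function $f$ differs from $c_iw_i+\kappa u$ by a constant. Since $w_i\ge0=w_i(x)$, the function $\langle p(x),\cdot\rangle$ satisfies (1). Together with assertion 4 of Theorem 1, this gives assertion 3.

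Now let $g\in G_*$ satisfy (1) at any point $x$. By Lemma 1 and assertion 3, $g\le\langle p(x),\cdot\rangle$ except possibly on the ray of $-p(x)$. The linear minorant of $g$ must therefore be $\langle p(x),\cdot\rangle$. So $g$ either equals this linear function or has the excluded form (2). Thus $\langle p(x),\cdot\rangle$ is the only lower $G$-approximation, and assertion 2 holds.

With probability greater than $1-\varepsilon$, we have $\ell_i(a,b)\in L^i$ for every $i$. On such a line each $w_i$ takes only its extreme values $0$ and $1$, so its gradient vanishes at the points of the line outside $K$. Hence $p=\kappa\nabla u$ on the whole line, and assertion 4 follows. □

## 3 Some consequences

We now determine how often the inequality can fail and how large the discontinuity set must be. We first need a one-sided form of Stepanov's theorem, proved by Malý's method [13].

**Lemma 5** *Let $G\supseteq\mathrm{Lin}$ satisfy (B), and let $f$ be lower $G$-semidifferentiable. Then $\mathbb R^n$ is a countable union of sets on which $f$ is lipschitzian. Moreover, there is a Borel field $p$ such that, for almost every $x$, the function $\langle p(x),\cdot\rangle$ satisfies (1) and hence is at most $\underline D_Gf(x,\cdot)$.*

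*Proof* By Lemma 1, $f$ is lower semicontinuous, hence bounded below on bounded sets. For positive integers $R,k$, the function
$$f_{R,k}(x)=\inf_{\|y\|\le R}\big(f(y)+k\|x-y\|\big)$$
is lipschitzian and is at most $f$ on the ball of radius $R$. By the last assertion of Lemma 1, the Borel sets $E_{R,k}=\{x:\|x\|<R,\ f(x)=f_{R,k}(x)\}$ cover $\mathbb R^n$. By Rademacher's theorem, all the $f_{R,k}$ are differentiable at almost every $x$. At such a point take $p(x)=\nabla f_{R,k}(x)$, where $(R,k)$ is the first pair in a fixed enumeration with $x\in E_{R,k}$. □

**Theorem 3** *If $G\supseteq\mathrm{Lin}$ satisfies (B), then $\rho_G(f)\le1/2$ for every lower $G$-semidifferentiable $f$. If $n\ge2$ and $\mathrm{Lin}\subseteq G\subseteq G_*$, then*
$$\sup_f\rho_G(f)=\frac12.$$
*For any gauge $\psi(r)=o(r^{n-1})$, this supremum is unchanged if $f$ is required to be smooth outside a compact $\mathcal H^\psi$-null set.*

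*Proof* By Lemma 5, apart from a null set, every pair that is not a mean value pair satisfies
$$f(b)-f(a)>\big\langle p\big(\tfrac{a+b}2\big),b-a\big\rangle.$$
This condition defines a Borel set that is disjoint from its image under $(a,b)\mapsto(b,a)$. Its probability is therefore at most $1/2$.

For the lower bound, apply Theorem 2 with $h(x)=\langle e_1,x\rangle$. Suppose that $(a,b)$ satisfies assertion 4 of that theorem and $\langle e_1,b-a\rangle\ge4\varepsilon$. Then
$$f(b)-f(a)>2\varepsilon>\underline D_Gf(x,b-a)\qquad\text{for every }x\in[a,b].$$
The probability of these pairs tends to $1/2$ as $\varepsilon\to0$. □

The next result applies in particular to $G_*$. It shows that the condition $\psi(r)=o(r^{n-1})$ cannot be relaxed to $\psi(r)=r^{n-1}$. It also shows that, for this class, no example can have its discontinuities on countably many Lipschitz hypersurfaces.

**Theorem 4** *Let $G\supseteq\mathrm{Lin}$ satisfy (B). Suppose that, for each $g\in G$, Property (D) holds at $(g,v)$ for almost every unit vector $v$. Let $f$ be lower $G$-semidifferentiable, and suppose that its discontinuity set $\Delta$ has $\sigma$-finite $\mathcal H^{n-1}$ measure. Then, for $\mu$-almost every $\ell$, all pairs $(\ell(s),\ell(t))$ with $s<t$ are mean value pairs. In particular $\rho_G(f)=0$.*

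*Proof* Consider
$$J=\{(x,v):\|v\|=1,\ \liminf_{t\downarrow0}f(x+tv)>f(x)\}.$$
This set is Borel, because the minimum of $f(x+tv)$ over a compact interval of values of $t$ is lower semicontinuous in $(x,v)$. If $(x,v)\in J$, then $x\in\Delta$ and $D_-f(x,v)=+\infty$. By Lemma 1, for each $x$ this occurs only for a null set of directions.

Tonelli's theorem applies to the restriction of $\mathcal H^{n-1}$ to $\Delta$. It gives $\mathcal H^{n-1}\{x:(x,v)\in J\}=0$ for almost every $v$, and the projection of such a set on $v^\perp$ is null. Hence the analytic set of lines $\ell$ with $(\ell(t),v_\ell)\in J$ for some $t$ is $\mu$-null. By Fubini's theorem, we may also discard the lines on which the conclusion of Lemma 5 about $p$ fails on a set of positive length.

Let $a$ precede $b$ on a remaining line, and put
$$x_t=a+t(b-a),\qquad\varphi(t)=f(x_t)-t\big(f(b)-f(a)\big).$$
Then $\varphi$ is lower semicontinuous, $\varphi(0)=\varphi(1)$, and $\liminf_{s\downarrow t}\varphi(s)=\varphi(t)$ for all $t$. By Lemma 5, $\varphi$ maps null sets to null sets.

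We claim that $P=\{t\in[0,1):D_-\varphi(t,1)\ge0\}$ is not null. This is clear if $\varphi$ is constant on $[0,1]$. Otherwise there are $t_1<t_2$ in $[0,1]$ with $\varphi(t_1)<\varphi(t_2)$. For $c\in(\varphi(t_1),\varphi(t_2))$, let $t_c$ be the largest $t\in[t_1,t_2]$ with $\varphi(t)\le c$. Since $\varphi>c$ on $(t_c,t_2]$, we have $\varphi(t_c)=c$ and $t_c\in P$. So $\varphi(P)$ contains an interval, which proves the claim.

For almost every $t$, the number $m(t)=\langle p(x_t),b-a\rangle-(f(b)-f(a))$ satisfies
$$\varphi(s)\ge\varphi(t)+m(t)(s-t)-o(|s-t|).$$
If also $t\in P$ and $m(t)<0$, then $t$ is a strict local minimum point of $\varphi(s)-cs$ for any rational $c\in(m(t),0)$. There are only countably many such $t$. Hence some $t\in P$ at which Lemma 5 applies has $m(t)\ge0$, and
$$f(b)-f(a)\le\langle p(x_t),b-a\rangle\le\underline D_Gf(x_t,b-a).\qquad\square$$

Without the hypothesis on $\Delta$, a single function can violate the inequality somewhere on almost every line.

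**Theorem 5** *For $n\ge2$ there is a function on $\mathbb R^n$, lower $G$-semidifferentiable whenever $\mathrm{Lin}\subseteq G\subseteq G_*$, such that almost every line contains a pair that is not a mean value pair.*

*Proof* For $k\ge1$ apply Theorem 1 with
$$F_k(x)=\langle e_1,x\rangle-k,\qquad L_0^k=\{(v,z):\langle e_1,v\rangle\ge1/k,\ \|z\|\le k\},\qquad\delta=\tfrac14,\qquad\varepsilon=2^{-k},$$
obtaining $L^k,\pi_k,w_k$. Lemma 4 and a rescaling give $u_k$, compactly supported in $\{|F_k|<1/2\}$, such that $\|\nabla u_k\|\le1/(2k)$ and $\nabla u_k(\pi_k(\ell))$ is a positive multiple of $-v_\ell$.

The sum $f=\sum_k(w_k+u_k)$ is locally finite. As in the proof of Theorem 2, it is lower $G$-semidifferentiable, and its semiderivative is $\langle\nabla u_k,\cdot\rangle$ on the part of each $\ell\in L^k$ lying in $\{|F_k|\le1/2\}$. Let $a$ and $b$ be the points of such a line where $F_k=-1/2$ and $F_k=1/2$. Then $\|b-a\|\le k$, so
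$$f(b)-f(a)=1>\tfrac12\ge\underline D_Gf(x,b-a)\qquad\text{for every }x\in[a,b].$$
Every line with $\langle e_1,v_\ell\rangle>0$ belongs to $L_0^k$ for all large $k$. By the Borel–Cantelli lemma, almost every such line belongs to $L^k$ for all large $k$. Since almost every line can be oriented in this way, the theorem follows. □

## References

1. Giannessi, F.: Semidifferentiable functions and necessary optimality conditions. J. Optim. Theory Appl. **60**, 191–241 (1989)
2. Yen, N.D.: On G-semidifferentiable functions in Euclidean spaces. J. Optim. Theory Appl. **85**, 377–392 (1995)
3. Yen, N.D.: A mean value theorem for semidifferentiable functions. Vietnam J. Math. **23**, 221–228 (1995)
4. Castellani, M., Pappalardo, M.: On the mean value theorem for semidifferentiable functions. J. Glob. Optim. **46**, 503–508 (2010)
5. Diewert, W.E.: Alternative characterizations of six kinds of quasiconcavity in the nondifferentiable case with applications to nonsmooth programming. In: Schaible, S., Ziemba, W.T. (eds.) Generalized Concavity in Optimization and Economics, pp. 51–93. Academic Press, New York (1981)
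6. Lassonde, M.: Subderivative-subdifferential duality formula. arXiv:1611.04045 (2016)
7. Zagrodny, D.: Approximate mean value theorem for upper subderivatives. Nonlinear Anal. **12**, 1413–1428 (1988)
8. Nikodym, O.: Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. Fund. Math. **10**, 116–168 (1927)
9. Davies, R.O.: On accessibility of plane sets and differentiation of functions of two real variables. Proc. Camb. Philos. Soc. **48**, 215–232 (1952)
10. Chang, A., Csörnyei, M.: The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets. Proc. Lond. Math. Soc. **118**, 1084–1114 (2019)
11. Li, W., Wang, H., Wang, H.: A study on Kakeya needle problem for $(n-1)$-rectifiable sets. arXiv:2608.08201 (2026)
12. Alberti, G.: A Lusin type theorem for gradients. J. Funct. Anal. **100**, 110–118 (1991)
13. Malý, J.: A simple proof of the Stepanov theorem on differentiability almost everywhere. Expo. Math. **17**, 59–61 (1999)
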